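\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{sperner}{Sperner's Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof for Weighted EF1 and fPO Allocations\\ with Few Types of Agents or Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\arraystretch}{1.2}
\maketitle

\begin{abstract}
We consider the division of indivisible chores among agents with additive disutilities and unequal weights. Garg, Murhekar and Qin proved that an allocation that is weighted envy-free up to one chore (wEF1) and fractionally Pareto-optimal (fPO) can be computed in polynomial time when there are three types of agents or two types of chores. We give a short proof of both results. For every fixed $k$, it yields a polynomial-time algorithm for instances with:
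\begin{itemize}[leftmargin=*]
\item $k$ types of agents, with any number of agents of each type and arbitrary positive weights;
\item $k$ types of chores, with any number of agents and arbitrary positive weights.
\end{itemize}
The same argument reproves Mahara's theorem that wEF1 and fPO allocations exist in all additive instances. It applies Sperner's lemma once, to bids that are rounded so as to change one chore at a time, and then moves each chore at most once. The algorithms use exhaustive search, and their running times have large exponents.
\end{abstract}

\section{Introduction}
When a set of indivisible chores has to be shared, one would like the outcome to be both fair and efficient. Envy cannot always be avoided, so a standard fairness requirement is that an agent's envy disappears once she drops one of her chores (EF1). If agents are meant to carry different shares of the work, each bundle is first divided by the weight of its owner, which gives weighted EF1 (wEF1) \cite{CISZ,WZZ}. The standard efficiency requirement is Pareto-optimality (PO). Its fractional version (fPO) also excludes improvements that split chores.

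For additive disutilities, the first results combining these requirements concerned restricted instances, such as two types of chores with equal weights \cite{ALRS}, and two agents or bivalued disutilities with arbitrary weights \cite{WZZ}. Garg, Murhekar and Qin \cite{GMQ} computed wEF1 and fPO allocations in polynomial time for three types of agents, and for two types of chores. Their algorithm for three types of agents interleaves chore transfers with payment changes. Its analysis takes eight lemmas, which compare weighted picking sequences before and after a transfer and follow the groups of the biggest and least earners through the run. Their second theorem takes four more lemmas.

Mahara \cite{Mahara} later proved existence for all additive instances. That proof perturbs the instance to make it non-degenerate, finds welfare multipliers by the KKM lemma, and extracts an allocation using forests and Hall's theorem. A further argument recovers fPO in the unperturbed instance. The accompanying algorithm finds a wEF1 and PO allocation in polynomial time for a fixed number of \emph{agents}, so it does not cover the theorems of \cite{GMQ}, where the number of agents is unbounded. A recent preprint of Shah \cite{Shah} shows that the general problem is PPAD-complete, and describes its membership proof as an adaptation of Mahara's argument that reduces to Sperner's problem. Teh \cite{Teh} gives a polynomial-time algorithm when the chores outnumber the agents by at most a constant.

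\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}\hline
wEF1 + fPO & Earlier proof & This paper\\\hline\hline
Existence, all additive instances & \cite{Mahara} & Theorem~\ref{thm:agents}\\\hline
Polynomial time, three agent types & \cite{GMQ} & Theorem~\ref{thm:agents}\\\hline
Polynomial time, any fixed number of agent types & -- & Theorem~\ref{thm:agents}\\\hline
Polynomial time, two chore types & \cite{GMQ} & Theorem~\ref{thm:chores}\\\hline
Polynomial time, any fixed number of chore types & -- & Theorem~\ref{thm:chores}\\\hline
\end{tabular}
\caption{Results proved here. A dash means that we know of no earlier proof.}\label{tab:results}
\end{table}

\subsection{Our Contributions}
We give a self-contained proof that, for additive disutilities and every fixed $k$, a wEF1 and fPO allocation can be found in polynomial time in instances with
\begin{itemize}[leftmargin=*]
\item $k$ types of agents (Theorem~\ref{thm:agents}); the case $k=3$ is the main theorem of \cite{GMQ};
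\item $k$ types of chores (Theorem~\ref{thm:chores}); the case $k=2$ is their second theorem.
\end{itemize}
The only outside tools are Sperner's lemma and basic linear programming.

\paragraph{Significance.}
The proof of Theorem~\ref{thm:agents} consists of three short lemmas and is the same for every $k$, so general existence comes with it (Table~\ref{tab:results}). Compared with \cite{GMQ}, it needs no analysis of picking sequences, no payment updates and no case analysis over groups. Compared with \cite{Mahara}, it needs no non-degenerate instance, no forest and no matching theorem, and it obtains exact fPO directly. The cost is speed: our algorithms are polynomial but far slower than those of \cite{GMQ}.

\paragraph{Techniques.}
We attach payments to the chores and seek an efficient allocation in which every weighted earning is at least some level $\tau$, and is at most $\tau$ after dropping one chore. It suffices to meet these two requirements in two \emph{different} allocations supported by the same payments. An agent who earns too much in the first can then pass a chore to its owner in the second.

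To find the two allocations, we let each type $t$ bid $\lfloor q\lambda_t+j/m\rfloor$ times its disutility for the $j$th of the $m$ chores, and the lowest bid wins. Here $\lambda_t$ is a multiplier and $q$ is a large integer. Because of the offsets $j/m$, a small increase in $\lambda_t$ changes at most one bid. So if all multipliers increase slightly, each type loses at most one chore, however many ties the instance has. This observation replaces the non-degeneracy and matching arguments.

Several ingredients are borrowed. The payment condition goes back to Barman, Krishnamurthy and Vaish \cite{BKV}, and treating the agents of one type as a group follows \cite{GMQ}. Applying a fixed-point lemma to welfare multipliers is due to Igarashi and Meunier \cite{IM}. The closest earlier proof is Mahara's \cite{Mahara}. From it we take the labelling by least earners, the handling of the boundary, and the idea of finishing with transfers at fixed payments, of which Lemma~\ref{lem:repair} is a stripped-down form. Sperner arguments in which items move one at a time appear in \cite{Bilo}. Listing efficient allocations through pairwise ratio orders is due to Br\^anzei and Sandomirskiy \cite{BS}, and Garg, Sharma and Wu \cite{GSW} combine enumeration over groups with a greedy step inside groups for a subsidy problem. What we add is the staggered rounding and the resulting certificate (Definition~\ref{def:cert}), which applies to whole groups at once.

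\section{Preliminaries}
An instance has agents $N=[n]$ and chores $M=[m]$. Agent $i$ has a weight $w_i>0$ and an additive disutility function $d_i$ with $d_i(j)\ge0$ for every chore $j$. In statements about running time, all numbers are rational and the chores are listed explicitly. The instance is \emph{$k$-agent-type} if there are at most $k$ distinct functions $d_i$. It is \emph{$k$-chore-type} if there are at most $k$ distinct vectors $(d_i(j))_{i\in N}$.

An \emph{allocation} $\x=(\x_1,\dots,\x_n)$ is a partition of $M$ into possibly empty bundles. A \emph{fractional allocation} may divide each chore among the agents, and disutilities extend to it linearly. For a nonnegative additive function $v$ on chores, put $v_{-1}(T)=v(T)-\max_{j\in T}v(j)$ and $v_{-1}(\emptyset)=0$. Then $v_{-1}$ is monotone under inclusion, and
\begin{equation}\label{eq:drop}
v_{-1}(T)\le v(T')\qquad\text{whenever } |T\setminus T'|\le1.
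\end{equation}

\paragraph{Fairness and efficiency notions.}
An allocation $\x$ is \emph{wEF1} if $(d_i)_{-1}(\x_i)/w_i\le d_i(\x_h)/w_h$ for all $i,h\in N$. It is \emph{fPO} if no fractional allocation $\y$ dominates it, that is, satisfies $d_i(\y_i)\le d_i(\x_i)$ for all $i$ with at least one strict inequality.

A chore that costs some agent nothing can be set aside and given to her at the end. This changes no value $d_i(\x_i)$ or $(d_i)_{-1}(\x_i)$ and lowers no value $d_i(\x_h)$, so it preserves wEF1. It preserves fPO because a dominating fractional allocation would still dominate after restriction to the other chores. \emph{We therefore assume that $m\ge1$ and all disutilities are positive.}

\paragraph{Payments.}
Let $\p\in\R^m_{>0}$ be a vector of payments, and write $\p(T)=\sum_{j\in T}p_j$. The \emph{minimum pain-per-buck} ratio of agent $i$ is $\alpha_i=\min_j d_i(j)/p_j>0$. An allocation $\x$ is \emph{on MPB} if $d_i(j)=\alpha_ip_j$ whenever $j\in\x_i$. For a number $\tau$, we call $\x$
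\[
\text{\emph{$\tau$-high} if }\ \p(\x_i)\ge\tau w_i\ \text{ for all } i,
\qquad
\text{\emph{$\tau$-low} if }\ \p_{-1}(\x_i)\le\tau w_i\ \text{ for all } i.
\]
The following sufficient condition is standard.

\begin{lemma}\label{lem:pay}
An allocation $\x$ that is on MPB, $\tau$-high and $\tau$-low is wEF1 and fPO.
\end{lemma}
\begin{proof}
For all agents $i$ and $h$,
\[
\frac{(d_i)_{-1}(\x_i)}{w_i}=\frac{\alpha_i\,\p_{-1}(\x_i)}{w_i}\le\alpha_i\tau\le\frac{\alpha_i\,\p(\x_h)}{w_h}\le\frac{d_i(\x_h)}{w_h}.
\]
Every fractional allocation $\y$ has $\sum_i d_i(\y_i)/\alpha_i\ge\p(M)=\sum_i d_i(\x_i)/\alpha_i$, so it cannot dominate $\x$.
\end{proof}

We use Sperner's lemma \cite{Sperner} in the following form, which is the usual statement applied to a sufficiently fine triangulation.

\begin{sperner}
Let each point of a simplex with $k$ vertices carry a label in $[k]$, such that every point labelled $t$ has a positive $t$th barycentric coordinate. Then for every $\varepsilon>0$ there are $k$ points, labelled $1,\dots,k$, whose pairwise distances are less than $\varepsilon$.
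\end{sperner}

\section{wEF1 and fPO Allocations for $k$ Types of Agents}\label{sec:agents}

\begin{theorem}\label{thm:agents}
Every instance with additive disutilities has a wEF1 and fPO allocation. For every fixed $k$, such an allocation can be computed in polynomial time in $k$-agent-type instances.
\end{theorem}

Let $c_1,\dots,c_k$ be the distinct disutility functions, and let the \emph{group} $N_t$ consist of the agents with function $c_t$. The number $k$ is arbitrary until we bound the running time.

\subsection{Algorithm Description}

\paragraph{Allocating within a group.}
To divide a set $T$ of chores \emph{greedily} within $N_t$, take the chores in order of index and give each to an agent $i\in N_t$ whose current load $c_t(\x_i)/w_i$ is smallest, breaking ties by index. Let $f_t(T)$ be the smallest load at the end. An agent had the smallest load just before receiving her last chore, and the smallest load never decreases. Hence
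\begin{equation}\label{eq:greedy}
(c_t)_{-1}(\x_i)\le f_t(T)\,w_i\le c_t(\x_i)\qquad\text{for all } i\in N_t.
\end{equation}

\paragraph{Allocating between groups.}
A \emph{split} is a partition $S=(S_1,\dots,S_k)$ of $M$ among the groups. Its \emph{greedy allocation} divides each $S_t$ greedily within $N_t$. The algorithm searches for the following object.

\begin{definition}\label{def:cert}
A \emph{certificate} consists of multipliers $\lambda\in[1,\infty)^k$ and splits $S^0,S^1,\dots,S^k$ such that, for all $s,t\in[k]$:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $\lambda_tc_t(j)\le\lambda_sc_s(j)$ for all $r\in\{0,\dots,k\}$ and $j\in S^r_t$;
\item $\lambda_tf_t(S^t_t)\le\lambda_sf_s(S^t_s)$;
\item $|S^0_t\setminus S^t_t|\le1$.
\end{enumerate}
\end{definition}
Informally, the same multipliers support all the splits, group $t$ contains a weighted least earner under $S^t$, and $S^0$ gives group $t$ at most one chore that $S^t$ does not.

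\paragraph{Candidate splits.}
For each pair $s<t$, fix an ordering of $M$ by non-decreasing $c_s(j)/c_t(j)$. Choose a prefix of each ordering, and say that $s$ beats $t$ on the chores of the prefix and $t$ beats $s$ on the rest. Give each chore to the group that beats all others on it, or to group $1$ if there is none. We call the result a \emph{prefix split}.

Let $\cL$ be the list of splits obtained by cutting $1,\dots,m$ into $k+1$ possibly empty intervals and following some prefix split on each interval. There are at most $(m+1)^{\binom k2}$ prefix splits, so
\begin{equation}\label{eq:size}
|\cL|\le(m+1)^{k+(k+1)\binom k2}.
\end{equation}
Algorithm~\ref{alg:agents} finds a certificate with splits in $\cL$ and builds two allocations $\x$ and $\y$ from it. It then moves $\x$ towards $\y$.

\begin{algorithm}[ht]
\caption{wEF1+fPO for $k$ types of agents}\label{alg:agents}
\begin{algorithmic}[1]
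\State Find a certificate $(\lambda;S^0,\dots,S^k)$ with $S^0,\dots,S^k\in\cL$\label{line:search}
\State $p_j\gets\min_t\lambda_tc_t(j)$ for each $j\in M$
\For{$t\in[k]$}
  \State $\x^t\gets$ the greedy allocation of $S^t$
  \State $\ell_t\gets$ an agent $i\in N_t$ with $c_t(\x^t_i)/w_i=f_t(S^t_t)$
  \State $\y_i\gets\x^t_i\cap S^0_t$ for each $i\in N_t$; then add $S^0_t\setminus S^t_t$ to $\y_{\ell_t}$
\EndFor
\State Choose $u\in[k]$ maximizing $\lambda_uf_u(S^u_u)$; let $\tau$ be this maximum, and set $\x\gets\x^u$\label{line:start}
\While{some agent $i$ has $\p_{-1}(\x_i)>\tau w_i$}\label{line:loop}
  \State In $\x$, move a chore $j\in\x_i\setminus\y_i$ to the agent who owns $j$ in $\y$
\EndWhile
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:agents}: Overview}
The analysis has one lemma for each stage of the algorithm.

\begin{lemma}\label{lem:exists}
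There is a certificate whose splits all belong to $\cL$.
\end{lemma}

\begin{lemma}\label{lem:two}
After Line~\ref{line:start}, both $\x$ and $\y$ are allocations on MPB, $\x$ is $\tau$-high, and $\y$ is $\tau$-low.
\end{lemma}

\begin{lemma}\label{lem:repair}
Let $\x$ be $\tau$-high and $\y$ be $\tau$-low, both on MPB for the same payments. Then the loop at Line~\ref{line:loop} ends after at most $m$ transfers, with an allocation that is on MPB, $\tau$-high and $\tau$-low.
\end{lemma}

With Lemma~\ref{lem:pay}, these show that Algorithm~\ref{alg:agents} returns a wEF1 and fPO allocation on every instance. To carry out Line~\ref{line:search}, try every tuple in $\cL^{k+1}$ that satisfies (C3). Once the splits are fixed, (C1), (C2) and $\lambda_t\ge1$ are linear inequalities in $\lambda$ with rational coefficients of polynomial size. Linear programming solves them or reports infeasibility in polynomial time \cite{Schrijver}. For fixed $k$ the number of tuples is polynomial by \eqref{eq:size}, and the remaining lines also take polynomial time. This proves Theorem~\ref{thm:agents}.

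\subsection{Analysis of Algorithm~\ref{alg:agents}: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
Fix a positive integer $q$. For $\lambda\in[1,\infty)^k$, define the \emph{bid} of group $t$ on chore $j\in[m]$ as
\[
\Big\lfloor q\lambda_t+\frac jm\Big\rfloor\,c_t(j).
\]
Let $S(\lambda)$ be the split that gives each chore to the lowest bidder, with ties going to the smallest index.

\medskip\noindent\emph{The split $S(\lambda)$ belongs to $\cL$.}
As $j$ runs from $1$ to $m$, each of the $k$ floors changes at most once. So $1,\dots,m$ can be cut into $k+1$ intervals, on each of which the floors are positive constants $a_1,\dots,a_k$. On such an interval, group $s$ is preferred to group $t>s$ exactly when $c_s(j)/c_t(j)\le a_t/a_s$. This inequality defines a prefix of the ordering for $s<t$. Hence $S(\lambda)$ follows a prefix split on each interval.

\medskip\noindent\emph{Labelling.}
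Let $c_{\min}$ and $c_{\max}$ be the smallest and largest of the numbers $c_t(j)$. Fix an integer $\rho>2c_{\max}/c_{\min}$, independent of $q$, and consider the simplex
\[
\Delta=\Big\{\lambda\in[1,\infty)^k:\ \sum_t\lambda_t=k\rho\Big\}.
\]
Label each $\lambda\in\Delta$ with an index $t$ that minimizes $\lambda_tf_t(S_t(\lambda))$ over $[k]$ and satisfies $\lambda_t>1$. Such an index clearly exists if all coordinates exceed $1$. If some $\lambda_s=1$, choose $t$ with $\lambda_t\ge\rho$. Every bid of $s$ is at most $2qc_{\max}$, and every bid of $t$ is at least $q\rho c_{\min}>2qc_{\max}$. Thus $S_t(\lambda)=\emptyset$, and $t$ is a minimizer with value $0$.

The $t$th barycentric coordinate is positive exactly when $\lambda_t>1$. Sperner's lemma therefore gives points $\lambda^1,\dots,\lambda^k\in\Delta$ at pairwise distances less than $1/(qm)$, with $\lambda^t$ labelled $t$. Let $\lambda^0\in[1,\infty)^k$ be their coordinatewise minimum, and put $S^r=S(\lambda^r)$ for $r=0,\dots,k$.

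\medskip\noindent\emph{Condition (C3).}
When we pass from $\lambda^0$ to $\lambda^t$, no bid decreases. So group $t$ can lose a chore $j$ only if its own bid on $j$ increases. This requires the interval $(q\lambda^0_t,\,q\lambda^t_t]$ to contain a point of $\mathbb Z-j/m$. The sets $\mathbb Z-j/m$, for $j\in[m]$, are disjoint sets of multiples of $1/m$, and the interval is shorter than $1/m$. Hence group $t$ loses at most one chore, which is (C3).

\medskip\noindent\emph{Conditions (C1) and (C2).}
The bidding rule and the labels give, for all $s,t\in[k]$, all $r$ and all $j\in S^r_t$,
\begin{equation}\label{eq:approx}
\frac{\lfloor q\lambda^r_t+j/m\rfloor}{q}\,c_t(j)\le\frac{\lfloor q\lambda^r_s+j/m\rfloor}{q}\,c_s(j),
\end{equation}
and, for all $s,t\in[k]$,
\begin{equation}\label{eq:label}
\lambda^t_tf_t(S^t_t)\le\lambda^t_sf_s(S^t_s).
\end{equation}
Now let $q\to\infty$. There are finitely many tuples of splits and $\Delta$ is compact. So along a subsequence, $(S^0,\dots,S^k)$ is constant and $\lambda^1$ converges to some $\lambda\in\Delta$. Then every $\lambda^r$ converges to $\lambda$, and \eqref{eq:approx} and \eqref{eq:label} become (C1) and (C2) in the limit.
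\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We have $p_j\le\lambda_tc_t(j)$ for all $t$ and $j$, and (C1) gives equality when $j\in S^r_t$. So any allocation that divides each part of a split $S^r$ within its group is on MPB. The allocation $\x=\x^u$ divides $S^u$ in this way, and $\y$ divides $S^0$.

For $i\in N_s$, inequality \eqref{eq:greedy} and (C2) give
\[
\p(\x^u_i)=\lambda_sc_s(\x^u_i)\ge\lambda_sf_s(S^u_s)\,w_i\ge\lambda_uf_u(S^u_u)\,w_i=\tau w_i.
\]
Thus $\x$ is $\tau$-high.

Next let $i\in N_t$. If $i\ne\ell_t$, then $\y_i\subseteq\x^t_i$, so \eqref{eq:greedy} and the choice of $\tau$ give
\[
\p_{-1}(\y_i)\le\p_{-1}(\x^t_i)\le\lambda_tf_t(S^t_t)\,w_i\le\tau w_i.
\]
If $i=\ell_t$, then $|\y_i\setminus\x^t_i|\le1$ by (C3), so \eqref{eq:drop} gives
\[
\p_{-1}(\y_i)\le\p(\x^t_i)=\lambda_tf_t(S^t_t)\,w_i\le\tau w_i.
\]
Thus $\y$ is $\tau$-low.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
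Suppose that $\p_{-1}(\x_i)>\tau w_i$. Since $\y$ is $\tau$-low and $\p_{-1}$ is monotone, there is a chore $j\in\x_i\setminus\y_i$. After giving it away, agent $i$ earns $\p(\x_i\setminus\{j\})\ge\p_{-1}(\x_i)>\tau w_i$, so $\x$ stays $\tau$-high. It stays on MPB because the recipient owns $j$ in $\y$. A chore that has reached its owner in $\y$ never moves again. The loop therefore stops after at most $m$ transfers, and at that point $\x$ is $\tau$-low.
\end{proof}

\section{wEF1 and fPO Allocations for $k$ Types of Chores}
Section~\ref{sec:agents} shows that suitable payments exist in every instance. With few types of chores, we can guess them.

\begin{theorem}\label{thm:chores}
For every fixed $k$, a wEF1 and fPO allocation can be computed in polynomial time in $k$-chore-type instances with additive disutilities.
\end{theorem}

Suppose there are $m_a\ge1$ chores of type $a\in[k]$, each of disutility $d_{ia}$ to agent $i$. We identify a bundle with its vector of counts in $B=\prod_a\{0,\dots,m_a\}$, and use one payment $p_a$ for each type.

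\subsection{Algorithm Description}
Consider the following linear equations in the $k+1$ unknowns $(\p,\tau)$:
\begin{equation}\label{eq:planes}
p_a=1,\qquad d_{ia}\,p_{a'}=d_{ia'}\,p_a,\qquad \p(b)=\tau w_i
\qquad(a,a'\in[k],\ i\in N,\ b\in B).
\end{equation}
For every choice of $k+1$ of them that has a unique solution, and whose solution has $\p>0$, do the following.
\begin{enumerate}[leftmargin=*]
\item For each agent $i$, list the set $B_i$ of bundles $b\in B$ that contain only types minimizing $d_{ia}/p_a$ and satisfy $\p_{-1}(b)\le\tau w_i\le\p(b)$.
\item Compute $R_0=\{0\}$ and $R_i=\{r+b: r\in R_{i-1},\ b\in B_i\}\cap B$ for $i=1,\dots,n$.
\item If $(m_1,\dots,m_k)\in R_n$, trace back to an allocation with $\x_i\in B_i$ for all $i$, and return it.
\end{enumerate}

\subsection{Analysis of the Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:chores}]
Since $|B|\le(m+1)^k$, the algorithm takes polynomial time for fixed $k$. Any allocation it returns is wEF1 and fPO by Lemma~\ref{lem:pay}. It remains to show that some choice of equations succeeds.

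Lemmas~\ref{lem:exists}--\ref{lem:repair} hold for any number of agent types. They provide payments, a number $\tau$, and an allocation $\x$ that is on MPB, $\tau$-high and $\tau$-low. These payments have the form $\min_t\lambda_tc_t(j)$, so they agree on chores of the same type. Let $\x_i^-$ be $\x_i$ without one highest-paying chore, or the empty bundle if $\x_i$ is empty. Keeping these bundles fixed, let $P$ be the polyhedron of all $(\p,\tau)$ such that, for all $i$, $a$ and $a'$,
\[
p_a\ge1,\qquad
d_{ia}\,p_{a'}\le d_{ia'}\,p_a\ \text{ if $\x_i$ contains type $a$},\qquad
\p(\x_i^-)\le\tau w_i\le\p(\x_i).
\]
Scaling up the payments and $\tau$ that we started with gives a point of $P$. As $P$ is nonempty and lies in the nonnegative orthant, it has a vertex. A vertex is the unique solution of $k+1$ of the defining inequalities taken with equality \cite{Schrijver}, and all these equalities occur in \eqref{eq:planes}. At this vertex we have $\x_i\in B_i$ for every $i$, because $\p_{-1}(\x_i)\le\p(\x_i^-)$ by \eqref{eq:drop}. The corresponding choice of equations therefore succeeds.
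\end{proof}

\section{Discussion}
One application of Sperner's lemma yields both theorems of \cite{GMQ}, for any fixed number of types, together with the existence theorem of \cite{Mahara}. We have not optimized the search. For three types of agents, the crude bound \eqref{eq:size} allows $(m+1)^{60}$ tuples, so the algorithms of \cite{GMQ} remain the practical choice in the cases they cover. By the hardness result of \cite{Shah}, a running time that is also polynomial in $k$ would give polynomial-time algorithms for all of PPAD. It would be interesting to know whether a running time of $g(k)$ times a fixed polynomial in the input size is possible for some function $g$.

\end{document}
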